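# Exactly When Can Both the Repugnant and Sadistic Conclusions Be Avoided under the Standard Axioms?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakamoto (2025) shows by example that a social welfare ordering can avoid both the repugnant and sadistic conclusions while satisfying anonymity, strong Pareto, Pigou-Dalton transfer, and extended continuity. This paper replaces that existence theorem with a characterization. Take any continuous, anonymous, strongly Paretian, Pigou-Dalton rule for comparing populations of equal size, and require the profile that blocks the repugnant conclusion to have at least two members. The rule extends to an ordering that avoids both conclusions if and only if (a) duplicating a common individual with zero well-being never changes a comparison, and (b) at some population size, the equally distributed equivalents of profiles containing such an individual are bounded above. Extended continuity and avoidance of the weak repugnant conclusion can then be added at no cost. Under the same assumptions, I determine which combinations of seven further axioms can be imposed. There are exactly three maximal combinations, and one of them contains same-number independence. Finally, for anonymous orderings, I remove continuity from Sakamoto's impossibility theorem on the weak forms of the two conclusions, which corrects one of his possibility claims.

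# 1. Introduction

Since Parfit (1984), much of population ethics has sought to escape the *repugnant conclusion*, by which every flourishing population is worse than some large population of lives barely worth living. Many escape routes lead to the *sadistic conclusion* of Arrhenius (2000), by which it can be better to add people with negative well-being than people with positive well-being. Whether a planner can avoid both turns out to depend on how she ranks populations of the *same* size. Consider the profiles

$$u=(10,10,10),\qquad v=(x,x,0).$$

A utilitarian prefers $v$ once $x>15$. If she rejects the sadistic conclusion, she must regard further individuals at zero as essentially harmless additions to $v$. After adding many of them and equalizing, she prefers a population of barely positive lives to $u$. Suppose instead that she adds up the numbers $1-e^{-u_i}$. Then $u$ scores almost 3, while $v$ scores less than 2 whatever $x$ is, so the argument cannot start.

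Most earlier results are negative. Arrhenius (2000) proves a general impossibility theorem, and Blackorby et al. (2004, 2005) establish the conflict for same-number utilitarian principles. Franz and Spears (2020) give conditions under which avoiding the sadistic conclusion is equivalent to the mere addition principle. Bossert et al. (2023) establish the conflict for variable-value principles with a limit property, and Cato and Harada (2023) derive a weakened repugnant conclusion from non-sadism and two auxiliary conditions.

The closest work is Sakamoto (2025). His main possibility result, Theorem 2, exhibits an ordering that avoids both conclusions and satisfies anonymity, strong Pareto, Pigou-Dalton transfer, and extended continuity. Its value is a bounded transform of a generalized utilitarian sum plus a geometric mean. That ordering is neither separable nor replication invariant, and the example does not tell us which other rules would work.

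This paper makes three contributions, all for well-being ranging over the real line. First, Theorem 1 gives necessary and sufficient conditions for a fixed-population rule satisfying the standard axioms to have an extension that avoids both conclusions. For example, if the repugnant conclusion must be blocked by a profile of two or more people, generalized utilitarianism with a concave transform has such an extension exactly when the transform is bounded above.

Second, under the same requirements, Theorem 2 decides all $2^7$ combinations of seven additional axioms. Every feasible combination is attained by an ordering that satisfies all of Sakamoto's six axioms, avoids the weak repugnant conclusion, and has non-negative critical levels.

Third, Theorem 3 concerns anonymous, strongly Paretian, minimally equitable orderings that avoid the weak sadistic conclusion. Such an ordering avoids the weak repugnant conclusion exactly when it regards every additional life as a loss.

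Section 2 sets out the framework. Section 3 states and proves the results. Section 4 discusses their limits.

# 2. Basic Definitions and Axioms

Let $\mathbb N=\{1,2,\dots\}$, and let $U=\bigcup_{n\in\mathbb N}\mathbb R^n$ be the set of well-being profiles. The subsets $U_{++}$ and $U_{--}$ contain the profiles with only positive and only negative entries. A profile $u$ has size $|u|$ and mean $\bar u$, and $u+t$ is obtained by adding $t$ to each entry. I write $(u,v)$ for concatenation and $k*u$ for $k$ copies of a profile or number, with $0*u$ empty. Put $x^+=\max\{x,0\}$. A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on $U$.

The first three axioms are those of Sakamoto (2025). The term "weak repugnant conclusion" is always used in his sense.

***Avoidance of the Sadistic Conclusion.*** $(u,v)\succcurlyeq(u,s)$ for all $u\in U$, $v\in U_{++}$, $s\in U_{--}$.

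***Avoidance of the Repugnant Conclusion.*** There are $\varepsilon>0$ and $u\in U_{++}$ such that $u\succcurlyeq m*\varepsilon$ for all $m\in\mathbb N$.

***Avoidance of the Weak Repugnant Conclusion.*** For every $c>0$ there is $u\in U_{++}$ such that $u\succcurlyeq m*c$ for all $m\in\mathbb N$.

I call the profile $u$ in the last two axioms a *witness*. Avoidance is *proper* if witnesses can be chosen with at least two members. The distinction matters because the sadistic conclusion involves no one-person profiles, so one can avoid the repugnant conclusion cheaply by ranking such profiles very highly. Theorem 1 covers both readings.

The standard axioms are the following.

***Anonymity.*** Every profile is indifferent to its permutations.

***Strong Pareto.*** If $|u|=|v|$, $u\ne v$, and $u_i\ge v_i$ for all $i$, then $u\succ v$.

***Pigou-Dalton Transfer.*** If $u$ arises from $v$ by moving a positive amount from a better-off to a worse-off individual without reversing their order, then $u\succcurlyeq v$. The *strict* version requires $u\succ v$.

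***Extended Continuity.*** For all $u\in U$ and $m\in\mathbb N$, the upper and lower contour sets of $u$ in $\mathbb R^m$ are closed. *Same-Number Continuity* requires this only for $m=|u|$.

An SWO is *regular* if it satisfies Anonymity, Strong Pareto, Pigou-Dalton Transfer, and Same-Number Continuity.

A *fixed-population rule* is a function $\Xi:U\to\mathbb R$ with $\Xi(n*a)=a$ that, on each $\mathbb R^n$, is continuous, symmetric, strictly increasing in each argument, and never lowered by a Pigou-Dalton transfer. An SWO *extends* $\Xi$ if it ranks profiles of equal size according to $\Xi$. The regular SWOs are exactly the extensions of fixed-population rules, with $\Xi(u)$ the equally distributed equivalent of $u$ (see Blackorby et al. 2005).

If one profile is majorized by another, it can be reached from the other by finitely many Pigou-Dalton transfers and a permutation (Hardy et al. 1934). Hence, for $u\in U\cup\{\emptyset\}$, $v\in U$, and $s\in U_{--}$,

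$$\Xi(u,v)\le\Xi(u,|v|*\bar v),\qquad \Xi(s)\ge\Xi\Big(\sum_i s_i,\ (|s|-1)*0\Big).\tag{1}$$

For $n\ge2$, define the *ceiling* of $\Xi$ at size $n$ by

$$\kappa_n=\sup\{\Xi(u,0):u\in\mathbb R^{n-1}\}\in(0,\infty].$$

The set in braces is an interval by continuity, is unbounded below by (1), and has no maximum by strict monotonicity. It therefore equals $(-\infty,\kappa_n)$. The characterization uses the ceilings and two conditions on $\Xi$.

***Zero Consistency.*** If $|u|=|v|$, then $\Xi(u,0)\ge\Xi(v,0)\iff\Xi(u,0,0)\ge\Xi(v,0,0)$.

***Dilution.*** If $\Xi(u,0)>0$, then $\Xi(u,0,0)\le\Xi(u,0)$.

Next come seven *additional axioms*. The first four are familiar same-number conditions, stated for all $u,v\in U$ with $|u|=|v|$.

***Same-Number Independence.*** $(u,w)\succcurlyeq(v,w)\iff(u,w')\succcurlyeq(v,w')$ whenever $|w|=|w'|$.

***Translation Invariance.*** $u\succcurlyeq v\iff u+t\succcurlyeq v+t$ for all $t\in\mathbb R$.

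***Ratio-Scale Invariance.*** $u\succcurlyeq v\iff tu\succcurlyeq tv$ for all $t>0$.

***Replication Invariance.*** $u\succcurlyeq v\iff k*u\succcurlyeq k*v$ for all $k\in\mathbb N$.

The fifth says that enlarging an equal and happy population does no harm. The last two exclude the reversed repugnant conclusion (Blackorby et al. 1998), again disregarding one-person witnesses, and the very repugnant conclusion in the form studied by Spears and Budolfson (2021).

***Size Monotonicity.*** $(n+1)*a\succcurlyeq n*a$ for all $a>0$ and $n\in\mathbb N$.

***Avoidance of the Reversed Repugnant Conclusion.*** There are $\varepsilon>0$ and $s\in U_{--}$ with $|s|\ge2$ such that $m*(-\varepsilon)\succcurlyeq s$ for all $m\in\mathbb N$.

***Avoidance of the Very Repugnant Conclusion.*** There are $u\in U_{++}$, $s\in U_{--}$, and $\varepsilon>0$ such that $(u,v)\succcurlyeq(k*\varepsilon,s,v)$ for all $k\in\mathbb N$ and $v\in U\cup\{\emptyset\}$.

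Two more properties will appear only as conclusions.

***Priority for Lives Worth Living.*** $u\succ s$ for all $u\in U_{++}$ and $s\in U_{--}$.

***Existence of Non-negative Critical Levels.*** For every $u\in U$ there is $c\ge0$ with $(u,c)\sim u$.

# 3. Possibility and Impossibility Theorems

Sakamoto's Lemma 1 derives $(u,0)\sim(u,m*0)$ from Avoidance of the Sadistic Conclusion and Extended Continuity. I begin with a substitute that needs no continuity across population sizes. The device of exchanging slightly positive for slightly negative additions goes back to Arrhenius (2000).

**Lemma 1.** *Let an extension of $\Xi$ satisfy Avoidance of the Sadistic Conclusion. Suppose that $\Xi(u,k*0)>\Xi(v,l*0)$ for some $u,v\in U$ and $k,l\in\mathbb N$ with $|u|+k=|v|+l$. Then $(u,k'*0)\succ(v,l'*0)$ for all $k',l'\in\mathbb N$. In particular, $\Xi$ satisfies Zero Consistency.*

Proof. Choose $\eta>0$ with $\Xi(u-\eta,k*0)>\Xi(v+\eta,l*0)$, and fix $k',l'$. For sufficiently small $\delta>0$,

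$$\begin{aligned}(u,k'*0)&\succ(u-\eta,k'*\delta)\succcurlyeq(u-\eta,k*(-\delta))\\&\succ(v+\eta,l*\delta)\succcurlyeq(v+\eta,l'*(-\delta))\succ(v,l'*0).\end{aligned}$$

Indeed, the three strict comparisons involve equal sizes and hold at $\delta=0$, so they persist by continuity of $\Xi$. The two weak comparisons are instances of Avoidance of the Sadistic Conclusion.

For $|u|=|v|$, it follows that $\Xi(u,0)>\Xi(v,0)$ if and only if $\Xi(u,0,0)>\Xi(v,0,0)$. Exchanging $u$ and $v$ and negating gives Zero Consistency. ∎

**Lemma 2.** *If a regular SWO avoids the sadistic conclusion and avoids the repugnant conclusion with witness $u$, then $u\succ(w,0)$ for every $w\in U$.*

Proof. Let $u\succcurlyeq m*\varepsilon$ for all $m$. Since $\Xi(w+1,0)>\Xi(w,0)$, Lemma 1 gives $(w+1,k*0)\succ(w,0)$ for all $k$. For large $k$, the mean of $(w+1,k*0)$ is below $\varepsilon$. Then (1) gives

$$u\succcurlyeq(|w|+k)*\varepsilon\succ(w+1,k*0)\succ(w,0).\qquad∎$$

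The main theorem shows that these lemmas identify the only obstacles to avoiding both conclusions.

**Theorem 1.** *Let $\Xi$ be a fixed-population rule.*

*(i) Some extension of $\Xi$ avoids the sadistic and repugnant conclusions if and only if $\Xi$ satisfies Zero Consistency.*

*(ii) Some extension of $\Xi$ avoids the sadistic conclusion and properly avoids the repugnant conclusion if and only if $\Xi$ satisfies Zero Consistency and $\kappa_n<\infty$ for some $n\ge2$.*

*(iii) Some extension of $\Xi$ avoids both conclusions and satisfies Size Monotonicity if and only if $\Xi$ satisfies Zero Consistency and Dilution and $\limsup_n\kappa_n<\infty$.*

*In each case, the extension can be chosen to satisfy also Extended Continuity, Priority for Lives Worth Living, and Avoidance of the Weak Repugnant Conclusion. In (ii) and (iii), the last can be made proper.*

Proof. *Necessity.* Lemma 1 gives Zero Consistency in all three cases. In (ii), if the witness $u$ has size $n\ge2$, Lemma 2 gives $\kappa_n\le\Xi(u)$.

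In (iii), let $u$ be a witness and put $a=\max_iu_i$. For all $m\ge\max\{|u|,2\}$ we have $m*a\succcurlyeq|u|*a\succcurlyeq u$, so $\kappa_m\le a$ by Lemma 2. Suppose that Dilution fails. Then $\Xi(v,0,0)>b>\Xi(v,0)>0$ for some $v$ and $b$. Choose $\eta>0$ with $\Xi(v-\eta,0,0)>b$, and put $n=|v|+1$. Using Lemma 1 for the middle comparison,

$$n*b\succ(v,0)\succ(v-\eta,0,0)\succ(n+1)*b.$$

This contradicts Size Monotonicity.

*Sufficiency.* Assume Zero Consistency. I first place all population sizes on one scale that is bounded above. For $n\ge2$, the formula

$$h_n(\Xi(u,0))=\Xi(u,0,0),\qquad u\in\mathbb R^{n-1},$$

defines a strictly increasing function on $(-\infty,\kappa_n)$ with $h_n(0)=0$. By the argument used for the ceilings, its range is an interval $(-\infty,\lambda_n)$ with $0<\lambda_n\le\infty$. As an increasing bijection between intervals, $h_n$ is a homeomorphism.

Put $\phi_1(t)=\phi_2(t)=\frac1\pi\arctan t$. For $n\ge2$, define recursively

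$$\phi_{n+1}(t)=\begin{cases}\phi_n(h_n^{-1}(t))&\text{if }t<\lambda_n,\\ \phi_n(t-\lambda_n+\kappa_n)&\text{if }t\ge\lambda_n\text{ and }\kappa_n<\infty,\\ \sup\phi_n+2^{-n-1}(1-e^{\lambda_n-t})&\text{if }t\ge\lambda_n\text{ and }\kappa_n=\infty.\end{cases}\tag{2}$$

When $\lambda_n$ is finite, the pieces join continuously because $h_n^{-1}(t)\to\kappa_n$ as $t\uparrow\lambda_n$. By induction, each $\phi_n$ is continuous and strictly increasing on $\mathbb R$, with $\phi_n(0)=0$ and $\sup\phi_n\le1-2^{-n}$.

Next take numbers $K_n\in[0,\infty]$ such that $K_n\ge\kappa_n$ for all $n\ge2$. Rank profiles by

$$W(u)=\phi_n(\Xi(u))+(\Xi(u)-K_n)^+,\qquad n=|u|,$$

where the second term is zero if $K_n=\infty$. On each $\mathbb R^n$, $W$ is a continuous, strictly increasing transform of $\Xi$ and has the same sign as $\Xi$. The resulting SWO therefore extends $\Xi$ and satisfies Extended Continuity and Priority for Lives Worth Living.

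The second term vanishes at every profile of the form $(u,0)$. So the first line of (2) gives $W(u,0)=W(u,0,0)$, and hence $W(u,m*0)$ does not depend on $m\in\mathbb N$. For $v\in U_{++}$ and $s\in U_{--}$,

$$W(u,v)>W(u,|v|*0)=W(u,|s|*0)>W(u,s).\tag{3}$$

Thus the sadistic conclusion is avoided.

For $c>0$, we have $W(m*c)<1+c$ for all $m$. If $K_n<\infty$, then $W(n*a)\to\infty$ as $a\to\infty$. In that case the weak repugnant conclusion, and hence the repugnant conclusion, is avoided with witnesses of size $n$.

For (i), choose $K_1=0$ and $K_n=\infty$ for $n\ge2$. For (ii), choose $K_1=\infty$ and $K_n=\kappa_n$ for $n\ge2$.

For (iii), choose $K_1=\infty$ and $K_n=\sup_{m\ge n}\kappa_m$ for $n\ge2$. This sequence is non-increasing and eventually finite. Dilution gives $h_n(t)\le t$ on $(0,\kappa_n)$, so $\lambda_n\le\kappa_n$ and $h_n^{-1}(t)\ge t$ on $(0,\lambda_n)$. Each line of (2) now yields $\phi_{n+1}(t)\ge\phi_n(t)$ for $t>0$. Both terms of $W(n*a)$ are therefore non-decreasing in $n$ when $a>0$, which is Size Monotonicity. ∎

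The idea of adding a bounded term to a term that vanishes when someone is at zero is Sakamoto's. Theorem 1 shows that an ordering of this shape can be fitted to every fixed-population rule that has any extension avoiding both conclusions. Its conditions are easy to apply.

**Corollary 1.** *Let $g:\mathbb R\to\mathbb R$ be concave and strictly increasing with $g(0)=0$.*

*(a) The generalized utilitarian rule $\Xi(u)=g^{-1}\big(\frac1{|u|}\sum_ig(u_i)\big)$ has an extension that avoids the sadistic conclusion and properly avoids the repugnant conclusion if and only if $g$ is bounded above.*

*(b) No regular SWO satisfying Ratio-Scale Invariance avoids the sadistic conclusion and properly avoids the repugnant conclusion.*

*(c) Suppose that an SWO ranks profiles of equal size by $\sum_i\beta^ig(u_{[i]})$, where $0<\beta<1$ and $u_{[1]}\le u_{[2]}\le\cdots$. Then it implies the sadistic conclusion.*

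Proof. (a) Zero Consistency is immediate. If $G=\sup g$ is finite, then $\kappa_n=g^{-1}((n-1)G/n)<\infty$. Otherwise every ceiling is infinite.

(b) The associated rule is positively homogeneous, so $\Xi((n-1)*t,0)=t\,\Xi((n-1)*1,0)\to\infty$ as $t\to\infty$. Every ceiling is infinite.

(c) Choose $x<0<y$ with $\beta g(x)+\beta^3g(y)=0$. Then $(x,y,0)\sim3*0$ but $4*0\succ(x,y,0,0)$, so Zero Consistency fails. ∎

For linear $g$, part (a) is the known conflict for same-number utilitarianism (Blackorby et al. 2004). That conflict disappears when $g$ is bounded above. Part (c) shows that the rank-discounted rules of Asheim and Zuber (2014) remain sadistic however their comparisons across sizes are redesigned.

I now turn to the additional axioms. Sakamoto's ordering violates Same-Number Independence and Replication Invariance,[^1] so it is natural to ask whether such violations are necessary.

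[^1]: His value function is $f(\sum_i g(u_i))$ plus the geometric mean of the numbers $u_i^+$, with $f$ increasing and bounded above. If $g(a)=2g(b)>0$, then $(a,0,0)\sim(b,b,0)$ but $(b,b,1)\succ(a,0,1)$. Also, $(1,0)\succ(b,b)$ for small $b>0$, while $k*(b,b)\succ k*(1,0)$ for large $k$.

Fix a regular SWO that avoids the sadistic conclusion. Write $u\succcurlyeq_0v$ if

$$\Xi(u,(r-|u|)*0)\ge\Xi(v,(r-|v|)*0),\qquad r>\max\{|u|,|v|\}.$$

By Zero Consistency, the choice of $r$ is irrelevant. Any finitely many profiles can be padded to a common size, so $\succcurlyeq_0$ is an ordering. It is unaffected by permuting entries or inserting zeros. It satisfies Strong Pareto, its strict comparisons survive small perturbations, and $|v|*\bar v\succcurlyeq_0v$ by (1). Lemma 1 says that

$$u\succ_0v\ \Longrightarrow\ (u,k*0)\succ(v,l*0)\quad\text{for all }k,l\in\mathbb N.\tag{4}$$

Moreover, Avoidance of the Reversed Repugnant Conclusion fails if

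$$\text{for all }x<0\text{ and }\varepsilon>0,\text{ there is }m\in\mathbb N\text{ with }(x)\succ_0m*(-\varepsilon).\tag{5}$$

To see this, take $s\in U_{--}$ with $|s|\ge2$ and put $x=\sum_is_i$. By (1), (4), and (5),

$$s\succcurlyeq(x,(|s|-1)*0)\succ(m*(-\varepsilon),0)\succ(m+1)*(-\varepsilon).$$

Spears and Budolfson (2021) obtain the very repugnant conclusion with the help of an aggregation axiom, and Fleurbaey and Tungodden (2010) use replication to force aggregation in fixed-population comparisons. In the next two lemmas, the aggregation that is needed is derived from invariance and non-sadism.

**Lemma 3.** *Suppose that a regular SWO avoids the sadistic conclusion and satisfies Same-Number Independence or Translation Invariance. Then $\kappa_n\to\infty$, and the SWO avoids neither the reversed nor the very repugnant conclusion.*

Proof. Under either axiom, Zero Consistency holds at every level. That is, for $|u|=|v|$ and $t\in\mathbb R$,

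$$(u,t)\succcurlyeq(v,t)\iff(u,t,t)\succcurlyeq(v,t,t).\tag{6}$$

Under independence, this follows by replacing the displayed entries $t$ with zeros. Under translation invariance, it follows by subtracting $t$ from all entries.

I claim that if $|p|=|q|$ and $t<t'$, then for all sufficiently large $m$,

$$(p,m*t',t,t')\succ(q,m*t,t,t').\tag{7}$$

Put $p(\theta)=(1-\theta)p+\theta q$. The function

$$(\theta,\theta')\mapsto\Xi(p(\theta),t',t,t')-\Xi(p(\theta'),t,t,t')$$

is continuous on $[0,1]^2$ and positive on the diagonal. By compactness, for all large $m$ it is positive whenever $|\theta-\theta'|\le1/m$. Thus, for $0\le j<m$,

$$(p(j/m),t',t,t')\succ(p((j+1)/m),t,t,t').$$

Both sides contain the levels $t$ and $t'$. By (6) and Anonymity, we may add $m-j-1$ copies of $t'$ and $j$ copies of $t$ to both. This gives $z_j\succ z_{j+1}$, where

$$z_j=(p(j/m),(m-j)*t',j*t,t,t').$$

Hence $z_0\succ z_m$, which is (7). I apply it three times.

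First, take $p=(0)$, $q=(a)$, $t=a$, and $t'=a+1$. The left side of (7) contains a zero, and every entry on the right is at least $a$. So $\kappa_{m+3}>a$ for all large $m$. Since $a$ is arbitrary, $\kappa_n\to\infty$.

Second, take $p=(x)$, $q=(0)$, $t=-\varepsilon$, and $t'=0$. Then $(x)\succ_0(x,-\varepsilon)\succ_0(m+1)*(-\varepsilon)$, which proves (5).

Third, given $u\in U_{++}$, $s\in U_{--}$, and $\varepsilon>0$, take $p=(s,|u|*0)$, $q=(u,|s|*0)$, $t=0$, and $t'=\varepsilon$. Then $((m+1)*\varepsilon,s)\succ_0(u,\varepsilon)\succ_0u$. By (4), $((m+1)*\varepsilon,s,0)\succ(u,0)$, which is the very repugnant conclusion. ∎

**Lemma 4.** *Suppose that a regular SWO avoids the sadistic conclusion and satisfies Replication Invariance. Then it avoids neither the reversed nor the very repugnant conclusion.*

Proof. Replicating padded profiles shows that $u\succcurlyeq_0v$ implies $k*u\succcurlyeq_0k*v$.

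Fix $\varepsilon>0$. Let $X$ be the set of real $x$ such that $(x)\succ_0m*(-\varepsilon)$ for some $m$. This set is open, is closed upward, and contains $-\varepsilon$. If $X\neq\mathbb R$, then $X=(x^*,\infty)$ for some $x^*<0$. Since $(x^*)\succ_0(x^*,x^*)$, there is $y>x^*$ with $(x^*)\succ_0(y,y)$. As $y\in X$, replication gives $(y,y)\succcurlyeq_0(2m)*(-\varepsilon)$ for some $m$. Then $x^*\in X$, a contradiction. This proves (5).

Now fix $u\in U_{++}$, $s\in U_{--}$, and $\varepsilon>0$, and put $x=\min_is_i$. Since $(x,\varepsilon)\succ_0(x)$, there is $y>x$ with $(x,\varepsilon)\succ_0(y)$. For $k>|u|+|s|$, let $w=(k-|u|-|s|)*x$. Monotonicity and replication give

$$(k*\varepsilon,s,w)\sim_0(k*\varepsilon,s,w,|u|*0)\succcurlyeq_0(k*\varepsilon,k*x)\succcurlyeq_0k*y.$$

The profile $(u,w,|s|*0)$ has $k$ members, and its mean tends to $x<y$ as $k\to\infty$. Hence $k*y\succ_0(u,w)$ for large $k$. By (4), $(k*\varepsilon,s,w,0)\succ(u,w,0)$, which is the very repugnant conclusion. ∎

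There are no further conflicts among the additional axioms. Define

- $\mathcal A_1$ = {Same-Number Independence, Translation Invariance, Replication Invariance};
- $\mathcal A_2$ = {Replication Invariance, Size Monotonicity};
- $\mathcal A_3$ = {Size Monotonicity, Avoidance of the Reversed Repugnant Conclusion, Avoidance of the Very Repugnant Conclusion}.

**Theorem 2.** *For any subset $\mathcal A$ of the seven additional axioms, the following are equivalent.*

*(a) Some regular SWO satisfies $\mathcal A$, avoids the sadistic conclusion, and properly avoids the repugnant conclusion.*

*(b) $\mathcal A$ is contained in $\mathcal A_1$, $\mathcal A_2$, or $\mathcal A_3$.*

*(c) Some SWO satisfies $\mathcal A$, avoids the sadistic conclusion, properly avoids the weak repugnant conclusion, and satisfies Anonymity, Strong Pareto, strict Pigou-Dalton Transfer, Extended Continuity, Priority for Lives Worth Living, and Existence of Non-negative Critical Levels.*

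Proof. Clearly (c) implies (a).

Assume (a). Corollary 1(b) excludes Ratio-Scale Invariance. If $\mathcal A$ contains Same-Number Independence or Translation Invariance, then Lemma 3 and Theorem 1(iii) exclude all members of $\mathcal A_3$, so $\mathcal A\subseteq\mathcal A_1$. If it contains neither but contains Replication Invariance, Lemma 4 gives $\mathcal A\subseteq\mathcal A_2$. In the remaining case $\mathcal A\subseteq\mathcal A_3$. This proves (b).

To show that (b) implies (c), define for $u\in\mathbb R^n$

$$S(u)=\sum_i(1-e^{-u_i}),\qquad M(u)=(\min_iu_i)^+,$$

$$T(u)=\frac{S(u)}n+M(u),\qquad L(u)=\sum_i(-1-u_i)^+.$$

Consider the SWOs represented by

$$\begin{aligned}W_1(u)&=\arctan S(u)+\big(-\ln(n-S(u))\big)^+,\\ W_2(u)&=\arctan\big(nT(u)\big)+(T(u)-1)^+,\\ W_3(u)&=\arctan S(u)+M(u)-L(u).\end{aligned}$$

Note that $n-S(u)=\sum_ie^{-u_i}>0$. I first check the properties common to all three.

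Each $W_j$ is symmetric and continuous on every $\mathbb R^n$, positive on $U_{++}$, and negative on $U_{--}$. A Pareto improvement or a Pigou-Dalton transfer strictly raises $S$, does not lower $M$, and does not raise $L$. It therefore strictly raises each $W_j$.

At a profile containing a zero, we have $M=0$, $n-S\ge1$, and $T<1$. So for every $m\in\mathbb N$,

$$W_1(u,m*0)=W_2(u,m*0)=\arctan S(u),\qquad W_3(u,m*0)=\arctan S(u)-L(u).$$

The argument in (3) now gives Avoidance of the Sadistic Conclusion.

These formulas also show that $W_j(u,0)\le W_j(u)$. As $c\to\infty$, we have $S(u,c)\to S(u)+1$, while $M(u,c)$ and $L(u,c)$ eventually equal $M(u)$ and $L(u)$. Thus the logarithmic term of $W_1(u,c)$ tends to that of $W_1(u)$. Since $S(u)<n$, the limits of $T(u,c)$ and $(n+1)T(u,c)$ exceed $T(u)$ and $nT(u)$, respectively. Hence $W_j(u,c)>W_j(u)$ for large $c$ and each $j$. The intermediate value theorem yields a non-negative critical level.

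For $c>0$, we have $W_j(m*c)<\pi/2+c$ for all $m$. For every fixed $n$, $W_j(n*a)\to\infty$ as $a\to\infty$. So the weak repugnant conclusion is avoided with witnesses of any prescribed size.

It remains to check that $W_j$ satisfies $\mathcal A_j$. At a fixed size, $W_1$ ranks profiles by $-\sum_ie^{-u_i}$, which gives all three axioms in $\mathcal A_1$.

At a fixed size, $W_2$ ranks profiles by $T$, and $T(k*u)=T(u)$. For $a>0$, the number $T(n*a)$ is positive and independent of $n$, so $W_2(n*a)$ increases with $n$. This gives $\mathcal A_2$.

Finally, $W_3(n*a)=\arctan(n(1-e^{-a}))+a$ increases with $n$ for $a>0$. Let $s=(-3,-3)$, so that $L(s)=4$. For all $m$,

$$W_3(m*(-1))>-\pi/2>W_3(s).$$

For all $u\in U_{++}$, $\varepsilon>0$, $k\in\mathbb N$, and $v\in U\cup\{\emptyset\}$, with $L(\emptyset)=0$,

$$W_3(k*\varepsilon,s,v)<\pi/2-4-L(v)<-\pi/2-L(v)<W_3(u,v).$$

This gives $\mathcal A_3$. ∎

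On each fixed population, $W_1$ is the ordinary Kolm-Pollak ordering (Kolm 1976). Avoiding both conclusions therefore requires no unusual judgment about distribution within a population. Sakamoto (2025, Section 4) already proposes a variant of his ordering for the reversed repugnant conclusion. The ordering $W_3$ avoids the very repugnant conclusion as well, and Theorem 2 shows that avoiding either one rules out all four same-number conditions.

The last result concerns the weak sadistic conclusion. It uses two further axioms from Sakamoto (2025) and no continuity.

***Avoidance of the Weak Sadistic Conclusion.*** For all $u,v,s\in U$, if $v\succ s$, then $(u,v)\succcurlyeq(u,s)$.

***Minimal Equity.*** $|u|*\bar u\succcurlyeq u$ for all $u\in U$.

**Theorem 3.** *Let an SWO satisfy Anonymity, Strong Pareto, Minimal Equity, and Avoidance of the Weak Sadistic Conclusion. It avoids the weak repugnant conclusion if and only if $u\succ(u,c)$ for all $u\in U$ and $c\in\mathbb R$.*

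Proof. If every addition is a loss, then $(c)\succcurlyeq m*c$ for all $c>0$ and all $m$, so the weak repugnant conclusion is avoided.

Conversely, suppose that $(u,c)\succcurlyeq u$ for some $u$ and $c$. Then $(u,c+1)\succ u$, and hence $(w,u,c+1)\succcurlyeq(w,u)$ for every $w\in U$. Anonymity and Strong Pareto give $(u,w,c+2)\succ(u,w)$. This rules out $w\succ(w,c+2)$, which would imply $(u,w)\succcurlyeq(u,w,c+2)$.

So $(w,c+2)\succcurlyeq w$ for every $w$, and by iteration $(w,k*(c+2))\succcurlyeq w$ for every $k$. Put $d=c^++3$. For large $k$, the mean of $(w,k*(c+2))$ is below $d$. Minimal Equity and Strong Pareto then give $(|w|+k)*d\succ w$. Since $d$ does not depend on $w$, the weak repugnant conclusion holds. ∎

Sakamoto's Theorem 6 assumes Extended Continuity, Strong Pareto, and Minimal Equity, and shows that the two weak conclusions cannot both be avoided if some profile has a critical level. By Theorem 3, continuity is unnecessary for anonymous SWOs.

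His Theorem 5 asserts that an SWO with a critical level can avoid both weak conclusions while satisfying Anonymity, Strong Pareto, and Pigou-Dalton Transfer. These axioms imply Minimal Equity, so Theorem 3 shows that the assertion is incorrect. The ordering proposed there pads the smaller profile with copies of its maximum and then applies leximin. It gives $(1,1,2)\succ(1)$ but $(5,1)\succ(5,1,1,2)$, and so does not avoid the weak sadistic conclusion.

# 4. Conclusion

Under the standard axioms, whether both conclusions can be avoided is decided by the fixed-population rule alone. Proper avoidance requires exactly Zero Consistency and one finite ceiling, and it permits exactly three maximal combinations of the seven additional axioms. Three issues remain.

First, these results do not make the orderings ethically attractive. Sakamoto objects that in his example a single life at zero can ruin a utopia. Lemma 2 shows that this feature, which his Theorem 1 establishes under Extended Continuity, belongs to every regular SWO that avoids both conclusions.

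Second, Theorem 2 provides critical levels for every feasible combination of axioms, but Theorem 1 does not say which individual fixed-population rules have suitable extensions with critical levels. I leave that refinement open.

Third, the proofs use Strong Pareto and an unbounded scale of well-being. Bounded scales and merely weakly Paretian rules, such as maximin, need a separate analysis.

# References

Arrhenius, G. (2000). An impossibility theorem for welfarist axiologies. *Economics and Philosophy* 16, 247–266.

Asheim, G. B., and S. Zuber (2014). Escaping the repugnant conclusion: Rank-discounted utilitarianism with variable population. *Theoretical Economics* 9, 629–650.

Blackorby, C., W. Bossert, and D. Donaldson (2004). Critical-level population principles and the repugnant conclusion. In J. Ryberg and T. Tännsjö (eds.), *The Repugnant Conclusion*. Kluwer.

Blackorby, C., W. Bossert, and D. Donaldson (2005). *Population Issues in Social Choice Theory, Welfare Economics, and Ethics*. Cambridge University Press.

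Blackorby, C., W. Bossert, D. Donaldson, and M. Fleurbaey (1998). Critical levels and the (reverse) repugnant conclusion. *Journal of Economics* 67, 1–15.

Bossert, W., S. Cato, and K. Kamaga (2023). Revisiting variable-value population principles. *Economics and Philosophy* 39, 468–484.

Cato, S., and K. Harada (2023). A simple impossibility theorem in population ethics. Discussion Paper E-23-001, Institute of Social Science, University of Tokyo.

Fleurbaey, M., and B. Tungodden (2010). The tyranny of non-aggregation versus the tyranny of aggregation in social choices: A real dilemma. *Economic Theory* 44, 399–414.

Franz, N., and D. Spears (2020). Mere Addition is equivalent to avoiding the Sadistic Conclusion in all plausible variable-population social orderings. *Economics Letters* 196, 109547.

Hardy, G. H., J. E. Littlewood, and G. Pólya (1934). *Inequalities*. Cambridge University Press.

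Kolm, S.-C. (1976). Unequal inequalities I. *Journal of Economic Theory* 12, 416–442.

Parfit, D. (1984). *Reasons and Persons*. Oxford University Press.

Sakamoto, N. (2025). How to avoid both the repugnant and sadistic conclusions without dropping standard axioms in population economics. arXiv:2501.09981.

Spears, D., and M. Budolfson (2021). Repugnant conclusions. *Social Choice and Welfare* 57, 567–588.
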